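# Anti-projection in matrix factor models with common stochastic trends: a short proof of the refined rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Giannerini, Goracci and Trapani (2025) estimate the trend loadings of a matrix-valued time series in three stages, and their main theorem gives the rate of the final estimator. We obtain this rate from one elementary eigenvector inequality, used once per stage. The stationary component is removed by a pair of oblique projections that do not depend on time, so the estimated stationary factors never have to be analysed. The argument also shows that the printed bound omits a term. For the row loadings, that term is absorbed whenever $\min\{p_2^{1/2},T\}=O(p_1)$, and it vanishes for spherical errors. A Gaussian example shows that it cannot be dropped in general.

## 1. Introduction

Consider the $p_1\times p_2$ observations

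$$
X_t=R_1F_{1,t}C_1'+R_0F_{0,t}C_0'+E_t,\qquad F_{1,t}=F_{1,t-1}+\varepsilon_t,\qquad 1\le t\le T. \tag{1}
$$

Here $F_{k,t}$ has fixed size $h_{R_k}\times h_{C_k}$, the sequences $\varepsilon_t$ and $F_{0,t}$ are stationary, and $\min\{p_1,p_2,T\}\to\infty$. Chen, Giannerini, Goracci and Trapani (2025), henceforth CGGT, project away the trends, estimate and subtract the stationary component, and then re-estimate the trend loadings. Their main result, Theorem 4, asserts that the resulting estimator satisfies

$$
\|\widetilde R_1-R_1H\|_F=O_P\left(\frac{p_1^{1/2}}{p_2^{1/2}T}+\frac{p_1^{1/2}}{T^2}+\frac1{T^{3/2}}\right) \tag{2}
$$

for some $H$ with $H$ and $H^{-1}$ bounded in probability, and symmetrically for $C_1$.

As printed, (2) is false when $p_1=o(\min\{p_2^{1/2},T\})$. We prove it, for all ranks and with no restriction on the relative sizes of $p_1,p_2,T$, with one further term $\beta_R/(p_1^{1/2}T)$. The coefficient $\beta_R$ is bounded, and it is zero for i.i.d. errors. Our bound reduces to (2) along every sequence of dimensions for which (2) holds throughout the model class.

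### Related work

Matrix factor models were introduced by Wang, Liu and Chen (2019), and the projected estimator used here is that of Yu, He, Kong and Zhang (2022). Bai (2004) treats integrated factors in vector panels, and Jiang, Li and Gao (2026) study a distributed estimator for matrix series with unit roots. Model (1), the anti-projection estimator and the three terms in (2) are due to CGGT. The only earlier argument for (2) that we know is theirs. It passes through three preliminary theorems and more than a dozen lemmas.

Bai and Ng (2020) simplify the stationary vector theory by working with matrix norms and choosing the rotation by regression, and we follow them in both respects. Our eigenvector inequality is a variant of the $\sin\Theta$ bounds of Davis and Kahan (1970) and Cai and Zhang (2018); we include its short proof. Passing subspace errors from stage to stage is standard for orthogonal iteration (Luo, Raskutti, Yuan and Zhang, 2021). The bias of principal components under heteroskedastic noise, which drives our example, is also well known (Zhang, Cai and Wu, 2022).

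### The method of proof

The proof rests on two observations. First, the fitted stationary component equals $\hat LX_t\hat K'$ for two oblique projections $\hat L$ and $\hat K$. Each fixes an estimated stationary loading space and annihilates an estimated trend loading space.

Second, a disturbance affects the estimated trend loadings only through its mean square and its sample cross-moments with the trends. We combine these into one norm. Multiplying a sequence by a matrix that does not depend on $t$ increases this norm by at most the spectral norm of the matrix, however the matrix depends on the data. Errors from earlier stages are therefore handled by submultiplicativity, and the final stage reduces to one identity, (12) below.

Section 2 lists the assumptions, Section 3 states the results, and Section 4 concludes. Appendix A contains three lemmas and Appendix B the proofs. No result of CGGT is used.

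**NOTATION.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\xi\lesssim a$ for $\xi=O_P(a)$, and orders of matrices refer to the spectral norm. The orthogonal projection onto the columns of $A$ is $P_A$, and $Q_A=I-P_A$. For $A,\hat A$ of equal size with orthonormal columns, the sine of the largest principal angle is

$$
d(A,\hat A)=\|Q_A\hat A\|=\|Q_{\hat A}A\|=\|P_A-P_{\hat A}\|.
$$

For matrix sequences $y=(y_t)_{t\le T}$ and $z=(z_t)_{t\le T}$, put $\langle y,z\rangle=T^{-1}\sum_t y_tz_t'$, and let $GyH$ denote $(Gy_tH)_{t\le T}$. Finally, $\mathrm{PC}_h(y)$ is a matrix of $h$ leading orthonormal eigenvectors of $\langle y,y\rangle$.

## 2. Model and assumptions

The loadings are nonrandom. The laws of the factor processes and the constants $c,c'>0$ do not depend on $p_1,p_2,T$.

**Definition.** Let $m_t=h(\eta_t,\eta_{t-1},\dots)$ be square integrable, with $\eta_t$ i.i.d. It is a *decomposable Bernoulli shift* if, for some $a>2$, replacing $\eta_{t-\ell},\eta_{t-\ell-1},\dots$ by independent copies changes $m_t$ by $O(\ell^{-a})$ in $L_2$.

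**Assumption 1.** The sequence $\varepsilon_t$ is a centred decomposable Bernoulli shift, and $F_{1,0}$ is square integrable. With $S_T=T^{-1/2}\sum_{t=1}^T\varepsilon_t$, the limits of $\mathbb E S_TS_T'$ and $\mathbb E S_T'S_T$ are positive definite.

**Assumption 2.** The sequence $F_{0,t}$ is a centred decomposable Bernoulli shift, and $\mathbb EF_{0,t}F_{0,t}'$ and $\mathbb EF_{0,t}'F_{0,t}$ are positive definite.

CGGT ask for $2+\delta$ and $4$ moments respectively, whereas two suffice here. They leave the centring implicit and use it in their Lemmas 6 and 8.

**Assumption 3.** The entries $E_{ij,t}$ are centred and have finite fourth moments. The following bounds hold for $E_t$ and, with $p_1,p_2$ exchanged, for $E_t'$:

(i) $\sum_{k=1}^{p_2}\sum_{s=1}^T|\mathbb E(E_{ij,t}E_{ik,s})|\le c$ for all $i,j,t$;

(ii) $\sum_{i,l=1}^{p_1}\mathrm{Var}\big(\sum_{j,t}E_{ij,t}E_{lj,t}\big)\le c\,p_1^2p_2T$.

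Part (i) is a case of their Assumption 3(ii)(d). Part (ii) is the consequence of their Assumption 3(iii) drawn in the proof of their Lemma 10. They display these conditions in one orientation and use them in both.

**Assumption 4.** (i) All loadings have uniformly bounded entries, $R_1'R_1=p_1I$ and $C_1'C_1=p_2I$. (ii) $R_0'Q_{R_1}R_0\succeq c'p_1I$ and $C_0'Q_{C_1}C_0\succeq c'p_2I$.

The normalisation in (i) is the identification restriction in their proofs. They write (ii) as $R_0'Q_{R_1}\ne0$ and $C_0'Q_{C_1}\neq0$. However, their estimator inverts the sample versions of the matrices in (ii), and their Lemma 19 and Theorem 3 rely on these matrices being nondegenerate at full order. We state that requirement explicitly.

**Assumption 5.** The processes $(F_{1,t})$, $(F_{0,t})$ and $(E_t)$ are mutually independent.

The assumptions are invariant under transposition of (1). Every statement about rows therefore has a counterpart for columns.

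## 3. Estimation

Set $A=p_1^{-1/2}R_1$, $B=p_2^{-1/2}C_1$, $U=R_0(R_0'R_0)^{-1/2}$ and $V=C_0(C_0'C_0)^{-1/2}$, all of which have orthonormal columns. Dividing $X_t$ and $E_t$ by $(p_1p_2)^{1/2}$ turns (1) into

$$
x_t=Af_tB'+w_t,\qquad w_t=Ug_tV'+e_t, \tag{3}
$$

where $f_t=F_{1,t}$ and $g_t=(R_0'R_0/p_1)^{1/2}F_{0,t}(C_0'C_0/p_2)^{1/2}$. By Assumption 4, the eigenvalues of $U'Q_AU$ and $V'Q_BV$ are bounded away from zero. Also, the entries of $B$, $V$ and $Q_BV=V-B(B'V)$ are $O(p_2^{-1/2})$.

Define

$$
\Sigma_R=\frac1{p_2T}\sum_t\mathbb E(E_tE_t'),\qquad \beta_R=\|Q_U\Sigma_RU\|,\qquad \rho=\frac1{p_2^{1/2}}+\frac1T+\frac1{(p_1T)^{1/2}},
$$

and define $\Sigma_C,\beta_C$ by transposition. Assumption 3(i) bounds the absolute row sums of the symmetric matrices $\Sigma_R$ and $\Sigma_C$ by $c$. Hence their norms, and $\beta_R,\beta_C$, are at most $c$. The rate in (2) is $p_1^{1/2}\rho/T$.

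### 3.1. Flattened estimation

The initial estimators are $\hat A=\mathrm{PC}_{h_{R_1}}(x)$ and $\hat B=\mathrm{PC}_{h_{C_1}}(x')$.

**Proposition 1.** *Under Assumptions 1–5, $d(A,\hat A)+d(B,\hat B)\lesssim T^{-1}$.*

This is the rate in Theorem 1 of CGGT.

### 3.2. Anti-projected estimation of $R_0$ and $C_0$

Let $\hat U=\mathrm{PC}_{h_{R_0}}(xQ_{\hat B})$ and $\hat V=\mathrm{PC}_{h_{C_0}}(x'Q_{\hat A})$.

**Proposition 2.** *Under Assumptions 1–5,*

$$
d(U,\hat U)\lesssim\delta+\frac{\beta_R}{p_1},\qquad\text{where }\ \delta=\frac1T+\frac1{(p_2T)^{1/2}}+\frac1{\max\{p_1,p_2\}},
$$

*and symmetrically for $\hat V$. In particular, $d(U,\hat U)\lesssim\rho+\beta_R/p_1$ and $d(V,\hat V)\lesssim\rho$.*

### 3.3. Projected estimation of $R_1$ and $C_1$

CGGT estimate the stationary factors by least squares from $Q_{\hat A}x_tQ_{\hat B}$. Written without Kronecker products, their estimator is

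$$
\hat g_t=(\hat U'Q_{\hat A}\hat U)^{-1}\hat U'Q_{\hat A}\,x_t\,Q_{\hat B}\hat V(\hat V'Q_{\hat B}\hat V)^{-1}.
$$

Thus $\hat U\hat g_t\hat V'=\hat Lx_t\hat K'$, where

$$
\hat L=\hat U(\hat U'Q_{\hat A}\hat U)^{-1}\hat U'Q_{\hat A},\qquad
\hat K=\hat V(\hat V'Q_{\hat B}\hat V)^{-1}\hat V'Q_{\hat B}. \tag{4}
$$

The inverses exist with probability tending to one, as the proof will show. With $\mathring x_t=x_t-\hat Lx_t\hat K'$, the final estimators are

$$
\widetilde R_1=p_1^{1/2}\,\mathrm{PC}_{h_{R_1}}(\mathring xP_{\hat B}),\qquad
\widetilde C_1=p_2^{1/2}\,\mathrm{PC}_{h_{C_1}}(\mathring x'P_{\hat A}).
$$

If there are no stationary factors, we take $\hat L=\hat K=0$ and $\beta_R=\beta_C=0$, and the corresponding terms below disappear.

**Theorem 1.** *Under Assumptions 1–5, the matrices $H_R=R_1'\widetilde R_1/p_1$ and $H_C=C_1'\widetilde C_1/p_2$ and their inverses are $O_P(1)$, and*

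$$
\begin{aligned}
\|\widetilde R_1-R_1H_R\|_F&\lesssim\frac{p_1^{1/2}}{p_2^{1/2}T}+\frac{p_1^{1/2}}{T^2}+\frac1{T^{3/2}}+\frac{\beta_R}{p_1^{1/2}T},\\
\|\widetilde C_1-C_1H_C\|_F&\lesssim\frac{p_2^{1/2}}{p_1^{1/2}T}+\frac{p_2^{1/2}}{T^2}+\frac1{T^{3/2}}+\frac{\beta_C}{p_2^{1/2}T}.
\end{aligned}
$$

The first bound is exactly (2) whenever $\beta_R/p_1=O(\rho)$. This holds for all admissible errors if $\min\{p_2^{1/2},T\}=O(p_1)$. It holds for all dimensions if $\Sigma_R$ maps the column space of $R_0$ into itself, for example if $\Sigma_R$ is a multiple of the identity.

### 3.4. A negative result: the fourth term is needed

Take all four ranks equal to one. Form orthonormal vectors $A,U,z\in\mathbb R^{p_1}$ from the respective patterns

$$
(1,1,1,1),\qquad(1,1,-1,-1),\qquad(1,-1,-1,1)
$$

by repeating each $\lfloor p_1/4\rfloor$ times, padding with zeros and normalising. Form $B,B^*\in\mathbb R^{p_2}$ from the first two patterns in the same way, and put $V=(B+B^*)/\sqrt2$. The loadings are $(R_1,R_0)=p_1^{1/2}(A,U)$ and $(C_1,C_0)=p_2^{1/2}(B,V)$.

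Let $F_{1,0}=0$, and let all $\varepsilon_t$, $F_{0,t}$ and $E_{ij,t}$ be independent centred Gaussians. The first two have variance one. The variance of $E_{ij,t}$ is $3\theta$ for odd $i$ and $\theta$ for even $i$, where $\theta\in(0,1]$ may depend on the dimensions. Assumptions 1–5 hold. Moreover, $\Sigma_RU=\theta(2U+z)$, so $\beta_R=\theta$.

**Theorem 2.** *In this design, if $\rho=o(\theta/p_1)$, then*

$$
\inf_H\|\widetilde R_1-R_1H\|_F\ge\frac{\theta}{p_1^{1/2}T}\,|Z_T|,\qquad
Z_T\xrightarrow{d}\sqrt2\,\xi\Big(\int_0^1W(u)^2du\Big)^{-1/2},
$$

*where $\xi$ is standard normal and independent of the standard Brownian motion $W$. Consequently (2) fails.*

For $\theta=1$ the condition is precisely $p_1=o(\min\{p_2^{1/2},T\})$, as with $(p_1,p_2,T)=(n,n^3,n^2)$. By passing to subsequences, we see that (2) holds for all admissible models if and only if $\min\{p_2^{1/2},T\}=O(p_1)$.

The failure does not come from our formulation of Assumption 3. With $\theta=p_1^{-1/2}$, the sums in Assumption 3(iii) of CGGT stay bounded even if their diagonal terms are included, and Theorem 2 still applies when $p_2$ and $T$ grow fast enough.

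The discrepancy can be traced to the proof of their Lemma 19. There $C_0'Q_{C_1}C_0$ is assigned order $p_2^2$, although its norm is at most $\|C_0\|_F^2=O(p_2)$. A term of the missing order does appear later, in their Lemma 22 and in the proof of their Theorem 5.

## 4. Conclusions

Once the filtering step is written as a pair of oblique projections, the refined rate needs only subspace bounds from the first two stages. It needs no rates for estimated factors and no higher-order expansions of estimated loadings. The same decomposition locates the one term missing from the printed bound: the bias of $\hat U$ leaves a small multiple of the stationary factor in the filtered data. It would be natural to ask whether a heteroskedasticity correction at the second stage removes this term.

## Appendix A. Technical lemmas

For a matrix sequence $y$, define

$$
|y|=\Big(\frac1T\sum_t\|y_t\|_F^2\Big)^{1/2},\qquad
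\|y\|_\star=|y|+\sum_{a,b}\Big\|\frac1T\sum_tf_{ab,t}\,y_t\Big\|_F,
$$

where $f_{ab,t}$ are the entries of $f_t$. For matrices $G,H$ that do not depend on $t$,

$$
\|\langle y,z\rangle\|\le|y|\,|z|,\qquad
\|GyH\|_\star\le\|G\|\,\|H\|\,\|y\|_\star,\qquad
\|\langle yH,f\rangle\|\le\|H\|\,\|y\|_\star. \tag{5}
$$

The first inequality is Cauchy–Schwarz. The second follows by taking $G,H$ outside the sums over $t$, and the third by also expanding $f_t$ in matrix units. All three hold for every realisation, so $G$ and $H$ may depend on the whole sample.

**Lemma 1.** *Let $y_t=Ms_t+n_t$, where $M'M=I_h$. Suppose that $\langle s,s\rangle\succeq\lambda I$ and $\|\langle n,n\rangle\|\le\lambda/16$ for some $\lambda>0$. Let $\hat M=\mathrm{PC}_h(y)$, with diagonal eigenvalue matrix $\Lambda$. Then*

$$
Q_M\hat M\Lambda=Q_M\langle n,s\rangle M'\hat M+Q_M\langle n,n\rangle\hat M \tag{6}
$$

*and*

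$$
d(M,\hat M)\le\frac2\lambda\Big(\|\langle n,s\rangle\|+\|Q_M\langle n,n\rangle M\|\Big).
$$

*Proof.* Multiplying $\hat M\Lambda=\langle y,y\rangle\hat M$ by $Q_M$ gives (6). Weyl's inequality for the singular values of $T^{-1/2}(y_1,\dots,y_T)$ gives $\Lambda\succeq(\sqrt\lambda-\sqrt\lambda/4)^2I$. In the last term of (6), write $\hat M=MM'\hat M+Q_M\hat M$. Taking norms,

$$
\tfrac9{16}\lambda\,d(M,\hat M)\le\|\langle n,s\rangle\|+\|Q_M\langle n,n\rangle M\|+\tfrac1{16}\lambda\,d(M,\hat M).\qquad\square
$$

**Lemma 2.** *Under Assumptions 1–5:*

*(a) $\|g\|_\star+\|e\|_\star+\|w\|_\star\lesssim1$ and $\|f\|_\star\lesssim T$.*

*(b) $\|eB\|_\star+\|eQ_BV\|_\star\lesssim p_2^{-1/2}$ and $\|\langle eQ_BV,g\rangle\|\lesssim(p_2T)^{-1/2}$.*

*(c) $\|\langle e,e\rangle-\Sigma_R/p_1\|\lesssim(p_2T)^{-1/2}$.*

*(d) $\|\langle g,g\rangle^{-1}\|\lesssim1$ and $\|\langle f,f\rangle^{-1}\|\lesssim T^{-1}$.*

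*Proof.* Put $\kappa(y)=\max_t\sum_{s=1}^T|\mathbb E\operatorname{tr}(y_t'y_s)|$. For any scalar sequence $\phi$ independent of $y$, expanding the squares gives

$$
\mathbb E|y|^2\le\kappa(y),\qquad
\mathbb E\Big\|\frac1T\sum_t\phi_ty_t\Big\|_F^2\le\frac{\kappa(y)}T\max_t\mathbb E\phi_t^2. \tag{7}
$$

The modified version of $m_t$ in the Definition is independent of $m_{t-\ell}$. By Cauchy–Schwarz, a decomposable shift therefore has autocovariances $O(\ell^{-a})$, and so $\kappa(\varepsilon)+\kappa(g)=O(1)$. Assumption 3(i) gives $\kappa(e)\le c$. For $D=B$ or $D=Q_BV$, it also gives

$$
\kappa(eD)\le\max_t\frac1{p_1p_2}\sum_{i,j}\sum_{k,s}|(DD')_{jk}|\,|\mathbb E(E_{ij,t}E_{ik,s})|=O(p_2^{-1}).
$$

Taking $y=\varepsilon$ and $\phi_s=\mathbf 1\{s\le t\}$ in (7) shows that $\max_t\mathbb E\|f_t\|_F^2=O(T)$. Thus $|f|^2\lesssim T$, and $\|f\|_\star\lesssim T$ by Cauchy–Schwarz. Taking $\phi$ to be an entry of $f$ shows that $\|y\|_\star\lesssim\kappa(y)^{1/2}$ for $y=g,e,eD$. Taking $\phi$ to be an entry of $g$ bounds $\langle eQ_BV,g\rangle$. Since $\|w\|_\star\le\|g\|_\star+\|e\|_\star$, parts (a) and (b) follow.

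For (c), the mean of $\langle e,e\rangle$ is $\Sigma_R/p_1$. By Assumption 3(ii), the variances of its entries sum to at most $c/(p_2T)$.

The first bound in (d) follows from the ergodic theorem for $F_{0,t}$, because the eigenvalues of $R_0'R_0/p_1$ and $C_0'C_0/p_2$ are at least $c'$.

For the second, we use the functional central limit theorem of Aue et al. (2009, Theorem A.1). It states that the normalised partial sums of a centred Bernoulli shift with summable $L_2$ coupling errors converge weakly to a Brownian motion with the same long-run covariance. Hence $T^{-1}\langle f,f\rangle$ converges in distribution to $\int_0^1WW'$, where $W$ is a matrix Brownian motion and $\Omega=\mathbb EW(1)W(1)'$ is positive definite. Almost surely, the sums $\sum\Delta W\Delta W'$ along dyadic partitions tend to $\Omega$. On that event, any null vector $v$ of $\int_0^1WW'$ satisfies $v'W\equiv0$, so $v'\Omega v=0$ and $v=0$. The limit is thus almost surely invertible, which proves (d). $\square$

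**Lemma 3.** *Under Assumptions 1–5, let $y_t=Af_tD'+n_t$, where $D$ is random, $\|D\|\le1$ and $D'D=I+o_P(1)$. If $\|n\|_\star\lesssim\nu$ for a bounded deterministic sequence $\nu$, then $d(A,\mathrm{PC}_{h_{R_1}}(y))\lesssim\nu/T$.*

*Proof.* Take $s=fD'$ and $\lambda=\lambda_{\min}\langle s,s\rangle$. Lemma 2(d) gives $\lambda^{-1}\lesssim T^{-1}$. By (5), $\|\langle n,s\rangle\|=\|\langle nD,f\rangle\|\lesssim\nu$ and $\|\langle n,n\rangle\|\lesssim\nu^2$. Lemma 1 therefore applies with probability tending to one and gives the bound. $\square$

## Appendix B. Proofs

**Proof of Proposition 1.** Apply Lemma 3 to (3) with $D=B$, $n=w$ and $\nu=1$, and then transpose. $\square$

By (5), Lemma 2 and Proposition 1, we also have

$$
\|eP_{\hat B}\|_\star\le\|eB\|_\star+d(B,\hat B)\,\|e\|_\star\lesssim p_2^{-1/2}+T^{-1}. \tag{8}
$$

**Proof of Proposition 2.** Write $x_tQ_{\hat B}=Us_t+n_t$, where

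$$
s_t=g_tV'Q_{\hat B},\qquad n_t=e_tQ_{\hat B}+m_t,\qquad m_t=Af_t(Q_{\hat B}B)'.
$$

Since $V'Q_{\hat B}V=V'Q_BV+o_P(1)$, Lemma 2(d) gives $\|\langle s,s\rangle^{-1}\|\lesssim1$.

By (5), $\|m\|_\star\le d(B,\hat B)\|f\|_\star\lesssim1$, and $\|\langle y,m\rangle\|\le d(B,\hat B)\|y\|_\star$ for every $y$. Hence $\|\langle y,m\rangle\|\lesssim T^{-1}$ for each of $y=s$, $eQ_{\hat B}$ and $m$. Replacing $Q_{\hat B}$ by $Q_B$ in $\langle eQ_{\hat B},s\rangle=\langle eQ_{\hat B}V,g\rangle$ also costs $O_P(T^{-1})$. Therefore

$$
\begin{aligned}
\langle n,s\rangle&=\langle eQ_BV,g\rangle+O_P(T^{-1}),\\
\langle n,n\rangle&=\langle e,e\rangle-\langle eP_{\hat B},eP_{\hat B}\rangle+O_P(T^{-1}).
\end{aligned}
$$

The subtracted matrix is $O_P(p_2^{-1}+T^{-2})$ by (8). It lies between $0$ and $\langle e,e\rangle$ in the semidefinite order, so it is also $O_P(p_1^{-1}+(p_2T)^{-1/2})$ by Lemma 2(c). The smaller of these two rates is at most $\delta$. Lemma 2(b) and (c) now give

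$$
\langle n,s\rangle=O_P(\delta),\qquad\langle n,n\rangle=\Sigma_R/p_1+O_P(\delta). \tag{9}
$$

In particular $\langle n,n\rangle=o_P(1)$, and Lemma 1 yields $d(U,\hat U)\lesssim\delta+\beta_R/p_1$. Clearly $\delta=O(\rho)$. By transposition and $\beta_C\le c$, we get $d(V,\hat V)\lesssim T^{-1}+(p_1T)^{-1/2}+p_2^{-1}\le\rho$. $\square$

**Proof of Theorem 1.** Let $K=V(V'Q_BV)^{-1}V'Q_B$, so that $KV=V$ and $\|K\|=O(1)$. Formula (4) for $\hat K$ is unchanged when $\hat V$ is replaced by another basis of its column space. With probability tending to one, $P_{\hat V}V=V+O_P(\rho)$ is such a basis. Since $Q_{\hat B}=Q_B+O_P(T^{-1})$ and $(V'Q_BV)^{-1}$ is bounded, $\hat K$ is well defined with probability tending to one, and

$$
\|\hat K-K\|\lesssim\rho. \tag{10}
$$

The same argument shows that $\hat L$ is well defined with probability tending to one and that $\|\hat L\|\lesssim1$.

By (4), $\hat L=\hat LQ_{\hat A}$, $\hat K=\hat KQ_{\hat B}$ and $I-\hat L=(I-\hat L)Q_{\hat U}$. Propositions 1 and 2 therefore give

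$$
\|\hat LA\|+\|\hat KB\|\lesssim T^{-1},\qquad\|(I-\hat L)U\|\lesssim\rho+\beta_R/p_1. \tag{11}
$$

Substituting (3) into $\mathring x_t=x_t-\hat Lx_t\hat K'$ and using $KV=V$, we obtain

$$
\mathring x_tP_{\hat B}=Af_t(P_{\hat B}B)'+(I-\hat L)Ug_tV'P_{\hat B}+r_t, \tag{12}
$$

where

$$
r_t=e_tP_{\hat B}-\big[\hat Le_tK'+\hat Lw_t(\hat K-K)'+(\hat LA)f_t(\hat KB)'\big]P_{\hat B}.
$$

By (5) and Lemma 2, the four terms of $r$ have the following orders in $\|\cdot\|_\star$:

- The first is $O_P(p_2^{-1/2}+T^{-1})$, by (8).
- The second is $O_P(p_2^{-1/2})$, because $eK'=(eQ_BV)(V'Q_BV)^{-1}V'$.
- The third is $O_P(\rho)$, by (10).
- The fourth is $O_P(T^{-1}\cdot T\cdot T^{-1})$, by (11).

Thus $\|r\|_\star\lesssim\rho$. By (11), the middle term of (12) is $O_P(\rho+\beta_R/p_1)$ in the same norm. Put $\widetilde A=p_1^{-1/2}\widetilde R_1$. Lemma 3 with $D=P_{\hat B}B$ gives

$$
d(A,\widetilde A)\lesssim(\rho+\beta_R/p_1)/T.
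$$

Since $H_R=A'\widetilde A$,

$$
\|\widetilde R_1-R_1H_R\|_F=p_1^{1/2}\|Q_A\widetilde A\|_F\le(p_1h_{R_1})^{1/2}\,d(A,\widetilde A),
$$

which is the stated bound. Finally, $H_R'H_R=I-\widetilde A'Q_A\widetilde A=I+o_P(1)$, so $H_R$ and $H_R^{-1}$ are $O_P(1)$. Transposition gives the claims for $\widetilde C_1$. $\square$

**Proof of Theorem 2.** Put $\tau=\theta/p_1$, so that $\delta+\rho=o(\tau)$. Choose signs so that $\hat U=U+o_P(1)$ and $\widetilde A=A+o_P(1)$. The vector $z$ is orthogonal to both $U$ and $A$. We multiply (6) by $z'$, first at the second stage and then at the third. In both cases $\Lambda$ is a scalar, and $\Lambda=\langle s,s\rangle(1+o_P(1))$ by Weyl's inequality.

At the second stage, $\langle s,s\rangle=|g|^2\,V'Q_{\hat B}V=\frac12+o_P(1)$. By (6), (9), $\|\Sigma_R\|=3\theta$ and $z'\Sigma_RU=\theta$,

$$
z'\hat U\,\Lambda=z'\Sigma_R\hat U/p_1+O_P(\delta)=\tau(1+o_P(1)).
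$$

It follows that

$$
z'(I-\hat L)U=-z'\hat U\,\frac{\hat U'Q_{\hat A}U}{\hat U'Q_{\hat A}\hat U}=-\tau(2+o_P(1)).
$$

At the third stage, $s=fD'$ with $D=P_{\hat B}B$, and $n$ is the sum of the last two terms of (12). We have $\|\langle n,n\rangle\|\lesssim\tau^2$, $\|r\|_\star=o_P(\tau)$, $\langle g,f\rangle=O_P(1)$ and $V'D=2^{-1/2}+o_P(1)$. Hence (6) gives

$$
z'\widetilde A\,\Lambda=z'(I-\hat L)U\,\langle g,f\rangle\,V'D+o_P(\tau)=-\sqrt2\,\tau\langle g,f\rangle+o_P(\tau).
$$

Here $\Lambda=TJ(1+o_P(1))$, where $J=T^{-2}\sum_tf_t^2\xrightarrow{d}\int_0^1W^2$. Given $f$, the variable $\langle g,f\rangle$ is $N(0,J)$. So $\xi=-J^{-1/2}\langle g,f\rangle$ is standard normal and independent of $J$, and

$$
Z_T:=\frac T\tau\,z'\widetilde A=\sqrt2\,\xi J^{-1/2}+o_P(1)
$$

has the stated limit.

Because $z'R_1=0$, every $H$ satisfies

$$
\|\widetilde R_1-R_1H\|_F\ge|z'\widetilde R_1|=\frac{\theta}{p_1^{1/2}T}\,|Z_T|.
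$$

The ratio of this lower bound to the rate in (2) is $(\tau/\rho)|Z_T|$. It tends to infinity in probability, since the limit of $Z_T$ has no atom at zero. $\square$
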